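\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\def\bR{\mathbb{R}}
\def\bZ{\mathbb{Z}}
\def\bN{\mathbb{N}}
\def\bE{\mathbb{E}}
\def\cB{\mathcal{B}}
\def\cW{\mathcal{W}}
\def\cX{\mathcal{X}}
\def\cK{\mathcal{K}}
\def\NN{\mathcal{NN}}
\def\HN{\mathcal{HN}}
\def\one{\mathbf{1}}

\begin{document}
\title{On the minimal depth of ReLU networks for Sobolev and Besov functions: spatial adaptivity requires three hidden layers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
ReLU networks of width $W$ and sufficiently large fixed depth approximate the unit balls of $\cW^{s,q}([0,1]^d)$ and $\cB^s_{q,r}([0,1]^d)$ in $L^p$ at the rate $W^{-2s/d}$ whenever $\delta:=(1/q-1/p)_+<s/d$. We study how much depth this requires, for $d\ge2$ and $p<\infty$. The two known obstructions, the VC-dimension and the number of linear pieces, suggest the exponent $\min\{2s/d,2L\}$ for $L\ge2$ hidden layers. We show that this prediction is false for two hidden layers, even with unrestricted weights. The exact exponent is $\min\{2s/d,\,4,\,s-(d-1)\delta+e_1\}$, where $e_1$ is the exponent of shallow networks. For $p=2$ it equals $\min\{2s/d,\,4,\,\delta+\frac{d}{d-1}(s-d\delta)\}$. For every $p>q$, half of the optimal exponent is lost as one approaches the Sobolev embedding line. A third hidden layer removes this loss completely, so the minimal depth near the embedding line is exactly three.
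\end{abstract}

\section{Introduction}

The approximation power of ReLU networks on classical smoothness classes is well understood when the networks are deep enough. Let $\NN(W,L)$ be the class of fully connected networks with width $W$ and $L$ hidden layers. Building on \cite{yarotsky,lu,shen22,siegel}, Yang \cite{yang} proved that
\begin{equation}\label{yang}
\sup_{\|f\|_{\cW^{s,q}([0,1]^d)}\le1}\ \inf_{g\in\NN(W,L)}\|f-g\|_{L^p([0,1]^d)}\le C(WL)^{-2s/d}
\end{equation}
for all sufficiently large $W$ and $L$, provided that $\delta:=(1/q-1/p)_+<s/d$. The same holds for Besov spaces, and the rate is optimal up to logarithmic factors. For H\"older balls, Nagler \cite{nagler} recently improved it to $(W^2L^2\log W)^{-s/d}$. The hardest case of (\ref{yang}) is the nonlinear regime $p>q$, where the approximation has to adapt to the location of the singularities of $f$.

Yang \cite[Section 2]{yang} asked for the minimal depth $L^*$ at which (\ref{yang}) holds. Two obstructions are known at a fixed depth $L\ge2$. The VC-dimension limits the exponent of $W^{-1}$ to $2s/d$ \cite{bartlett,siegel}, and the number of linear pieces limits it to $2L$ \cite{yarotsky,safranshamir,petersen}. Neither depends on $p$ or $q$. The depths known to be sufficient are much larger. For instance, \cite{lu} uses $108s^2+2d$ layers for $C^s$ functions, and \cite{yang} gives no estimate in the nonlinear regime.

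We find a third obstruction, which is caused by spatial adaptivity, and we show that there is no other. Let $e_L$ be the best exponent of $W^{-1}$ with $L$ hidden layers. For $d\ge2$ and $p<\infty$ we prove that
\begin{equation}\label{intro}
e_2=\min\Big\{\frac{2s}d,\ 4,\ s-(d-1)\delta+e_1\Big\},\qquad e_L=\min\Big\{\frac{2s}d,\ 2L\Big\}\quad(L\ge3).
\end{equation}
We evaluate $e_2$ explicitly for $p=2$, and for every $p>2$ near the embedding line $s/d=\delta$. For all $p>q$, as $s/d\downarrow\delta$, we have $e_2\to\delta$ and $e_3\to2\delta$. In this limit, two hidden layers need the square of the width that suffices for three.

The obstruction is geometric. The first layer supplies only $W$ hyperplanes. If $f$ is singular at somewhat more than $W$ places in general position, these hyperplanes miss most of them. Near such a place a network with two hidden layers is shallow, and shallow networks localize poorly. Most of the work lies in the converse, where arbitrary arrangements of singularities must be handled without a spare layer. We classify the terms of a spline expansion by how many other terms lie in the same slab, and use a different construction for each degree of crowding.

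That one hidden layer cannot produce a localized function, while two can, goes back to Chui, Li and Mhaskar \cite{chui}. Our result concerns the cost of localizing at many places at once. Other depth separations use highly oscillating targets or a growing dimension \cite{telgarsky,eldan,safran}. Ours holds for a classical Sobolev ball in fixed dimension, under Lebesgue measure. To our knowledge, it is the first lower bound for networks with several hidden layers and unrestricted weights on such a ball that improves on both known obstructions by a power of the width.

Section \ref{sec:main} states the results, and Section \ref{sec:appl} applies them to estimation. The upper bounds are proved in Section \ref{sec:upper} and the lower bounds in Section \ref{sec:lower}. The letters $c$ and $C$ denote positive constants that may vary between occurrences. They never depend on the width, the accuracy or the target function.

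\section{Main approximation results}\label{sec:main}

Let $\sigma(t)=\max\{t,0\}$. The class $\NN(W,L)$ consists of the functions
\[
g=T_L\circ\sigma\circ T_{L-1}\circ\cdots\circ\sigma\circ T_0:\bR^d\to\bR,
\]
where the maps $T_l$ are affine, $\sigma$ acts coordinatewise, and each of the $L$ hidden layers has at most $W$ neurons. The weights are arbitrary real numbers.

Let $\Omega=[0,1]^d$. We write $\cX$ for either the Sobolev--Slobodeckij space $\cW^{s,q}(\Omega)$ or the Besov space $\cB^s_{q,r}(\Omega)$. The norm of the latter is $\|f\|_{L^q}+\|t^{-s}\omega_k(f,t)_q\|_{L^r(dt/t)}$, where $\omega_k$ is the modulus of smoothness of order $k=\lfloor s\rfloor+1$. In both cases $\cB^s_{q,1}\hookrightarrow\cX\hookrightarrow\cB^s_{q,\infty}$. Throughout the paper,
\[
d\ge2,\quad 1\le p<\infty,\quad 1\le q,r\le\infty,\quad \delta:=\Big(\frac1q-\frac1p\Big)_+,\quad \mu:=s-d\delta>0.
\]
Thus $\mu$ measures the distance from the embedding line, and $2s/d=2\delta+2\mu/d$. For a fixed depth $L$, define
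\[
E_L(W):=\sup_{\|f\|_\cX\le1}\ \inf_{g\in\NN(W,L)}\|f-g\|_{L^p(\Omega)},\qquad e_L:=\sup\{e:E_L(W)=O(W^{-e})\}.
\]
The known lower bounds are, for $W\ge2$,
\begin{equation}\label{known}
E_L(W)\ge c(W^2\log W)^{-s/d},\qquad E_L(W)\ge cW^{-2L},\qquad e_1\le s/d.
\end{equation}
The first is \cite[Theorem 3]{siegel}. The second holds because a network has at most $(W+1)^L$ affine pieces on each line, while $N$ affine pieces approximate $t^2$ in $L^1([0,1])$ no better than $cN^{-2}$. The third follows from \cite{achour}, by which networks of fixed depth with $P$ weights have $L^p$ error at least $P^{-s/d}$, up to logarithms, on H\"older balls of order $s$.

Our first theorem identifies the exponent of two hidden layers.

\begin{theorem}\label{thm:two}
We have $e_2=\min\{2s/d,\ 4,\ \delta+\mu+e_1\}$.
\end{theorem}

If $p\le q$, the last term is at least $s\ge2s/d$ and plays no role. To evaluate it for $p>q$, put
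\[
\bar p:=\max\{p,2\},\qquad \beta:=\max\Big\{\frac{d-1}{\bar p-1},\ \frac{2d}{\bar p}-1\Big\},\qquad \gamma:=\delta+\Big(1+\frac1\beta\Big)\mu.
\]
Note that $0<\beta\le d-1$, with equality for $p\le2$.

\begin{theorem}\label{thm:explicit}
Let $p>q$. For every $\epsilon>0$ there is $c>0$ such that $E_2(W)\ge cW^{-\gamma-\epsilon}$ for all $W$. Moreover,
\[
e_2=\min\{2s/d,\ 4,\ \gamma\}
\]
if $p=2$, and also if $p>2$ and $\mu\le\beta\delta p/(2p-2)$.
\end{theorem}

The next theorem shows that the new obstruction disappears with one more layer.

\begin{theorem}\label{thm:three}
Let $L\ge3$. Then $e_L=\min\{2s/d,2L\}$. If $s/d<L$, then $E_L(W)\le CW^{-2s/d}$.
\end{theorem}

For example, take $p=2$. The space $\cW^{2,1}([0,1]^3)$ has $e_2=5/4$ and $e_3=4/3$. The space $\cW^{1,q}([0,1]^2)$ with $1<q<6/5$ has $e_3=1$ and $e_2=7/2-3/q$, which tends to $1/2$ as $q\downarrow1$.

Let $L^*$ be the smallest $L$ with $E_L(W)=O(W^{-2s/d})$. Extra layers can implement the identity, so this is also the minimal depth in (\ref{yang}).

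\begin{corollary}\label{cor}
\begin{enumerate}
\item[(1)] If $(1+1/\beta-2/d)\mu<\delta$, then $L^*=3$.
\item[(2)] If $s/d>2$ is not an integer, then $L^*=\lceil s/d\rceil$.
\item[(3)] Let $p=2$. The smallest $L$ with $e_L=2s/d$ is $3$ if
\begin{equation}\label{strip}
\frac sd<\frac{d^2-d+1}{d^2-2d+2}\Big(\frac1q-\frac12\Big),
\end{equation}
and it is $\max\{2,\lceil s/d\rceil\}$ otherwise.
\end{enumerate}
\end{corollary}

\begin{proof}
The condition in (1) says that $\gamma<2s/d$. It implies $\mu<(d-1)\delta$, hence $s/d<2$, and for $p=2$ it is (\ref{strip}). The claims now follow from the three theorems and (\ref{known}).
\end{proof}

Some questions remain. For two hidden layers we determine exponents, but not logarithmic factors. Outside the cases of Theorem \ref{thm:explicit}, Theorem \ref{thm:two} reduces the problem to shallow networks and we do not evaluate $e_1$. Our constructions also allow errors on sets of small measure, so they do not cover $p=\infty$.

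\section{Applications to machine learning}\label{sec:appl}

Let $p=2$. For regression from $n$ samples with a bounded regression function, Yang \cite[Theorem 3.1]{yang} showed that truncated least squares over $\NN(W,L)$ has risk $O(n^{-2s/(2s+d)}\log^4n)$ when $W$ is sufficiently large, $L\ge L^*$ and $WL\asymp n^{d/(2d+4s)}$. By Theorem \ref{thm:three}, one can take $L=\max\{3,\lfloor s/d\rfloor+1\}$ there.

On the whole unit ball of $\cX$, which may contain unbounded functions, we can also compare two and three hidden layers. Write $\mathcal R(\widehat f_n):=\sup_{\|f\|_\cX\le1}\bE\|\widehat f_n-f\|_{L^2(\Omega)}^2$. Consider any statistical model in which some estimator satisfies $\mathcal R(\widehat f_n)\le Cn^{-2s/(2s+d)}$. The standard example is the Gaussian white noise model, where this is the minimax rate \cite{donoho}.

\begin{theorem}
Assume (\ref{strip}), so that $\gamma<2s/d$. For $W_n=\lceil n^{d/(2d+4s)}\rceil$, some estimator with values in $\NN(W_n,3)$ has risk $O(n^{-2s/(2s+d)})$. An estimator with values in $\NN(W_n',2)$ can attain this rate, even up to logarithms, only if $W_n'\ge W_n^{2s/(d\gamma)-o(1)}$.
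\end{theorem}

\begin{proof}
Fix a sequence that is dense in $\NN(W_n,3)$ for the $L^2$ norm. Let $\widehat g_n$ be its first element whose distance to $\widehat f_n$ is within $1/n$ of the infimum. Then $\|\widehat g_n-f\|\le2\|\widehat f_n-f\|+E_3(W_n)+1/n$, and Theorem \ref{thm:three} gives the first claim. An estimator with values in $\NN(W_n',2)$ has risk at least $E_2(W_n')^2$, so Theorem \ref{thm:explicit} gives the second.
\end{proof}

For $\cW^{1,q}([0,1]^2)$ with $q$ close to $1$, a fully connected network with three hidden layers thus attains the minimax rate with $O(n^{1/2})$ weights. With two hidden layers of equal width, almost $n$ weights are needed, whatever the training algorithm.

\section{Constructive proof of the upper bounds}\label{sec:upper}

We decompose the target into blocks, each of which is a dilated multiple of
\[
F_A(x):=\sum_{a\in A}\phi(x-a),\qquad A\subset\bZ^d,\quad 1\le|A|\le n,
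\]
for a fixed bump $\phi$. Here $n$ need not be an integer. The main task is to approximate $F_A$ with width about $\sqrt n$. All constructions take place on an arbitrary bounded subset of $\bR^d$, and norms and almost everywhere identities refer to that set. The weights may depend on the set, but the network sizes and the error bounds do not.

\subsection{Basic constructions of neural networks}

Let $H=\one_{(0,\infty)}$. Define $\HN(W,L)$ like $\NN(W,L)$, except that each neuron may use either $\sigma$ or $H$.

\begin{lemma}\label{lem:step}
Every element of $\HN(W,L)$ is an $L^p$ limit of elements of $\NN(2W,L)$.
\end{lemma}

\begin{proof}
In the last layer that uses $H$, replace $H(t)$ by $\sigma(Mt)-\sigma(Mt-1)$. The later layers are continuous, so the output converges pointwise and boundedly as $M\to\infty$. Fix a large $M$ and repeat with the earlier layers.
\end{proof}

We therefore work with $\HN$. A \emph{layer-$l$ function} is an affine combination of the neurons in hidden layer $l$. It can be passed on at the cost of two neurons per layer. Networks are added by placing them in parallel. For a finite set $T\subset\bR$, all left-continuous piecewise affine functions with breakpoints in $T$ are affine combinations of the \emph{same} $2|T|+2$ neurons, namely $\sigma(\pm t)$, $\sigma(t-\tau)$ and $H(t-\tau)$ for $\tau\in T$.

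A \emph{gate} for a set $U$ is a function that takes finitely many values and vanishes exactly on $U$, up to a null set. It may change sign. Gates cut off a network without using another layer.

\begin{lemma}\label{lem:gate}
Let $g$ be a layer-$L$ function that uses $m$ neurons of layer $L$. If $U$ has a gate $\zeta$ that is a layer-$(L-1)$ function, then $g\one_U$ is a layer-$L$ function that uses at most $3(m+1)$ neurons.
\end{lemma}

\begin{proof}
Write the constant term of $g$ as a multiple of $\sigma(1)$. Let $u$ be the input of one of the neurons. Choose $B>\sup|u|$, and then $M$ such that $M|\zeta|>3B$ wherever $\zeta\ne0$. With $t=u+M\zeta$,
\[
\sigma(u)\one_U=\sigma(t)-2\sigma(t-B)+\sigma(t-2B),\qquad H(u)\one_U=H(t)-H(t-B).\qedhere
\]
\end{proof}

The next lemma approximates one bump so that every layer contributes to the accuracy. Its proof is in Appendix \ref{app:bump}. Let $V_D:=\{v\in\bZ^d:0<|v|_\infty\le D\}$.

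\begin{lemma}\label{lem:bump}
Let $k,\ell\in\bN$, and let $\psi\in C^{k+d}(\bR^d)$ be supported in $[-1,1]^d$. For $D\in\bN$ and real $m_1,\dots,m_\ell\ge1$, there is a network $G$ with $\ell$ hidden layers such that
\[
|\psi(y)-G(y)|\le C\big((m_1\cdots m_\ell)^{-2}+D^{-k}\big),\qquad y\in[-1,1]^d.
\]
Its $l$-th layer has at most $CD^{d+2}m_l$ neurons. Its first layer consists, for each $v\in V_D$, of at most $CD^2m_1$ neurons that depend only on $v\cdot y$. Here $C=C(\psi,k,\ell,d)$.
\end{lemma}

\subsection{Selection of cubes}

Let $0<h<1/(4d)$. For $A\subset\bZ^d$ with $|A|\le n$, put
\[
Q_a:=a+[-h,h]^d,\qquad U(A):=\bigcup_{a\in A}Q_a.
\]
Let $K(A)$ be the largest number of distinct values that a coordinate takes on $A$. The \emph{face neurons} of $A$ are the functions $H(z_i-a_i\pm h)$ with $a\in A$ and $1\le i\le d$. There are at most $2dK(A)$ of them. They give the layer-1 map $b=(b_1,\dots,b_d)$, where
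\begin{equation}\label{rounding}
b_i(z)=\begin{cases}a_i,&\text{if }|z_i-a_i|\le h\text{ for some }a\in A,\\ 1/2,&\text{otherwise.}\end{cases}
\end{equation}
We fix a vector $\lambda\in\bR^d$ with rationally independent entries. The crowding of $A$ at $a$ in a direction $v$ is
\[
N_v(a):=|\{a'\in A:|v\cdot(a-a')|<1\}|.
\]
When the crowding is small, we can group the points as in the interpolation results of \cite{shen19,yun,daubechies}.

\begin{lemma}\label{lem:group}
Let $v\ne0$, $h|v|_1<1/4$ and $\kappa\ge1$. Suppose that $N_v\le\kappa$ on $A'\subset A$. Then $A'$ splits into at most $4\kappa$ groups, and there is a common first layer of $C(1+n/\kappa)$ neurons, such that every group $B$ has the following properties.
\begin{enumerate}
\item[(1)] There is a layer-1 map $c_B$ with $c_B=a$ on $Q_a$ for all $a\in B$.
\item[(2)] The set $U(B)$ has a layer-2 gate that uses $2d$ neurons.
\item[(3)] The set $U(B)$ has a layer-1 gate if the face neurons of $A'$ are added.
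\end{enumerate}
\end{lemma}

\begin{proof}
The interval $v\cdot Q_a$ has length less than $1/2$. It therefore lies in a component of $\bR\setminus\bZ$ or of $\bR\setminus(\bZ+1/2)$. We treat these two kinds of points separately. A component contains at most $\kappa$ of the intervals. Merging consecutive components, we partition $\bR$ into at most $1+n/\kappa$ segments, each containing at most $2\kappa$ intervals. Form at most $2\kappa$ groups, each with at most one member in every segment.

Let $c_B(z)$ be the member of $B$ in the segment that contains $v\cdot z$, or any fixed member of $B$ if there is none. This proves (1), and $U(B)=\{z:|z-c_B(z)|_\infty\le h\}$. For (2), use $\sum_{i,\pm}H(\pm(z-c_B(z))_i-h)$. For (3), use $\lambda\cdot(b-c_B)$, with $b$ defined by (\ref{rounding}) for $A'$. This function vanishes exactly when $b=c_B$, that is, on $U(B)$.
\end{proof}

The following lemma needs no assumption on the crowding.

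\begin{lemma}\label{lem:select}
There is $h_0\in(0,1/(4d))$, depending only on $d$, such that the following holds for $h\le h_0$ and $L\ge2$. Let $\Phi$ be a layer-$(L-1)$ function of a network whose first layer contains the face neurons of $A$. Then $\Phi\one_{U(A)}$ becomes a layer-$L$ function after we add, to each layer, at most $C\sqrt n$ neurons if $L\ge3$, and at most $C\sqrt n\log^4(2n)$ neurons if $L=2$.
\end{lemma}

\begin{proof}
Let $L\ge3$. For $a\in A$, the layer-1 function $\iota=\lambda\cdot b$ equals $\lambda\cdot a$ exactly on $Q_a$. Partition $\bR$ into at most $\lceil\sqrt n\rceil$ segments, each containing at most $\lceil\sqrt n\rceil$ of the numbers $\lambda\cdot a$. Split $A$ into at most $\lceil\sqrt n\rceil$ groups with at most one member per segment. For a group $B$, choose a step function $c$ on these segments that takes values in $\lambda\cdot B$ and fixes each point of $\lambda\cdot B$. Then $\iota-c(\iota)$ is a layer-2 gate for $U(B)$, and these gates share $C\sqrt n$ neurons. Apply Lemma \ref{lem:gate} to $\sigma(\Phi)-\sigma(-\Phi)$ for each group.

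The case $L=2$ requires a random first layer and is proved in Appendix \ref{app:select}.
\end{proof}

\subsection{Approximation of sums of bumps}

Let $\phi$ be supported in $[-S,S]^d$, where $S\in\bN$. In each statement below, $\phi$ is assumed to have sufficiently many continuous derivatives, depending on the fixed parameters, and constants may depend on $\phi$.

\begin{proposition}\label{prop:main}
Fix $L\ge2$ and $\theta>1/(2L)$. For every $A$ and $0<\epsilon\le1$, there is $g\in\HN(W,L)$ with $\|F_A-g\|_{L^p}\le C\epsilon n^{1/p}$ and
\[
W\le\begin{cases}C\sqrt n\,\epsilon^{-\theta},&L\ge3,\\ C\sqrt n\,\epsilon^{-\theta}\log^4(2n)+CK(A),&L=2.\end{cases}
\]
\end{proposition}

The term $K(A)$ can be as large as $n$. It is the essential difference between two and three hidden layers.

\begin{proof}
Choose $\eta>0$ with $1+(3d+3)\eta\le2L\theta$, and put
\[
m=\epsilon^{-1/(2L)},\qquad w=m\sqrt n,\qquad D=\lceil m^\eta\rceil.
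\]
We use Lemma \ref{lem:bump} with $\psi=\phi(S\,\cdot)$ and $k\ge2L/\eta$. Its error is at most $C\epsilon$ whenever $m_1\cdots m_\ell\ge m^L$. We shall approximate each bump with this error on its own cube, and by zero elsewhere. The $L^p$ bound then follows because the cubes $a+[-S,S]^d$ have bounded overlap.

Split $A$ into residue classes modulo $\Lambda=\lceil SD/h_0\rceil$ and treat each class separately. After a translation and a dilation by $\Lambda$, we may assume that the function to be approximated is
\[
\sum_{a\in A}\psi((z-a)/h),\qquad h=S/\Lambda\le h_0/D.
\]
In particular, $h|v|_1<1/4$ for $v\in V_D$. In the original variable, the face neurons of all the classes are among the functions $H(x_i-a_i\pm S)$. If $L=2$, we include these once in the first layer. This accounts for the term $CK(A)$.

Define $\kappa(a):=\min_{v\in V_D}N_v(a)$. We first show that crowded bumps can share a single network. Suppose that $\kappa(a)>\kappa$ on a nonempty set $A'\subset A$. For every $v\in V_D$, the integer $v\cdot a$ then takes at most $n/\kappa$ values on $A'$. In particular, $K(A')\le n/\kappa$. Any two intervals $v\cdot Q_a$ are equal or disjoint. Hence, for each first-layer neuron $u(v\cdot y)$ of $G$, there is one piecewise affine function of $v\cdot z$ that equals $u(v\cdot(z-a)/h)$ on $Q_a$ for all $a\in A'$. For a given $v$, these functions have at most $CD^2m_1n/\kappa$ breakpoints altogether. Feeding them into the rest of $G$ gives a network $\Phi$ such that
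\begin{equation}\label{periodic}
\Phi(z)=G((z-a)/h)\quad\text{on }Q_a,\ a\in A'.
\end{equation}
The first layer of $\Phi$ has at most $CD^{d+2}m_1n/\kappa$ neurons, and the other layers have the same sizes as in $G$. We now split $A$ according to $\kappa(a)$.

\textbf{Case 1:} $\kappa(a)\le n/w$. Split these points by a direction $v\in V_D$ that attains the minimum, and apply Lemma \ref{lem:group} with $\kappa=n/w$. Take $\ell=L-1$ and $m_1=\dots=m_\ell=m^2$, so that the product is $m^{2L-2}\ge m^L$. For each group $B$, compute $G((z-c_B(z))/h)$ in layers $2,\dots,L$. Restrict it to $U(B)$ by Lemma \ref{lem:gate}, using Lemma \ref{lem:group}(2) if $L\ge3$ and Lemma \ref{lem:group}(3) if $L=2$. Since $\kappa m^2=w$, the width is at most $CD^{d+2}w$ for each direction.

\textbf{Case 2:} $n/w<\kappa(a)\le w$. Split these points by a minimizing direction and by the dyadic range $\kappa<\kappa(a)\le2\kappa$, where $\kappa=2^tn/w<w$ and $t\ge0$ is an integer. For one such set $A'$, use (\ref{periodic}) with $\ell=L$ and
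\[
m_1=w\kappa/n,\qquad m_2=\dots=m_{L-1}=m,\qquad m_L=w/\kappa.
\]
These numbers are at least $1$ and their product is $m^L$. As $K(A')\le w$, we can include the face neurons of $A'$. Lemma \ref{lem:group}(3) then gives at most $8\kappa$ groups with layer-1 gates. The groups share the first $L-1$ layers of $\Phi$, and each gets its own gated copy of the last layer. Since $m_1n/\kappa=\kappa m_L=w$, the width is again at most $CD^{d+2}w$.

\textbf{Case 3:} $\kappa(a)>w$. Let $A'$ be the set of these points. Use (\ref{periodic}) with $\kappa=w$, $\ell=L-1$, $m_1=m^2$ and $m_2=\dots=m_{L-1}=m$. The product is $m^L$, and $m_1n/\kappa=w$. Include the face neurons of $A'$ and apply Lemma \ref{lem:select}. The width is at most $CD^{d+2}w$, times $\log^4(2n)$ if $L=2$.

There are at most $CD^d$ residue classes, and each was split into at most $CD^d\log(2m)$ sets. It remains to note that $D^{3d+2}w\log(2m)\le C\sqrt n\,m^{1+(3d+3)\eta}\le C\sqrt n\,\epsilon^{-\theta}$.
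\end{proof}

When $K(A)$ is too large, the first layer cannot enclose each bump separately. We then enclose several bumps in a larger cell and use a shallow network on that cell.

\begin{proposition}\label{prop:scattered}
Let $q\le p$, and suppose that $E_1(M)\le CM^{-e}$ for all $M$, where $0\le e\le\delta$. Let $n\le W^2$, $R\ge W$ and $A\subset[-R,R]^d$. If every hyperplane $\{x_i=t\}$ contains at most $n/W$ points of $A$, then there is $g\in\HN(CW,2)$ with
\[
\|F_A-g\|_{L^p}\le Cn^{1/p}R^\mu n^\delta\,W^{-\mu-\delta-e}.
\]
\end{proposition}

\begin{proof}
After splitting $A$ into residue classes modulo $2S+1$, we may assume that the coordinate projections of the cubes $a+[-S,S]^d$ are equal or disjoint. On each axis, partition $[-R-S,R+S]$ into at most $CW$ intervals without cutting any projection. We can arrange that each interval has length at most $\rho:=CR/W$ and contains the projections of at most $2n/W$ cubes. This gives a grid of cells. By a slab we mean the union of the cells that share one of these intervals.

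Consider a cell $U$ that contains $n_U\ge1$ bumps, and let $F_U$ be their sum. We use the inverse estimate
\begin{equation}\label{inverse}
\Big\|\sum_ac_a\phi(\rho\,\cdot\,+\,x_0-a)\Big\|_{\cB^s_{q,1}(\Omega)}\le C\rho^{s-d/q}\|c\|_{\ell^q},\qquad\rho\ge1,\ x_0\in\bR^d.
\end{equation}
It holds because the $k$-th modulus of smoothness is at most $C\min\{1,(\rho t)^k\}\rho^{-d/q}\|c\|_{\ell^q}$. Enclose $U$ in a cube of side $\rho$ and rescale. With $M_U=\lceil W^2n_U/n\rceil$, we obtain $G_U\in\NN(M_U,1)$ such that
\[
\|F_U-G_U\|_{L^p(U)}\le C\rho^\mu n_U^{1/q}M_U^{-e}\le C\rho^\mu n_U^{1/p}(n/W)^\delta W^{-e}.
\]
The last step uses $n_U\le2n/W$ and $e\le\delta$. Summing the $p$-th powers shows that $g:=\sum_UG_U\one_U$ has the required error.

It remains to realize $g$. It is a sum of terms $\pm\sigma(l)\one_U$ with $l$ affine, at most $M_U+1\le3W^2n_U/n$ of them for each cell. Thus a slab carries at most $6W$ terms. Greedy coloring splits the terms into $CW$ classes, such that the terms of a class have the same sign and no two of them share a slab.

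Put all grid points of all axes into the first layer as breakpoints. Consider a class with cells $U_1,\dots,U_k$ and affine functions $l_\nu(x)=\sum_il_{\nu,i}(x_i)$. On the $i$-th side of $U_\nu$, set $u_i=l_{\nu,i}$ and $y_i=\nu$. Elsewhere on the $i$-th axis, set $u_i=0$ and $y_i=-i$. The layer-1 function $u=\sum_iu_i(x_i)$ equals $l_\nu$ on $U_\nu$. The layer-1 function $\sum_{i\ge2}\lambda_i(y_i(x_i)-y_1(x_1))$ is a gate for $\bigcup_\nu U_\nu$. By Lemma \ref{lem:gate}, the whole class needs a bounded number of neurons in the second layer.
\end{proof}

For the explicit formulas we also need a bound for shallow networks. It is proved by random sampling in Appendix \ref{app:shallow}.

\begin{lemma}\label{lem:shallow}
Let $p\ge2$, $0\le e\le1/2$, $R\ge1$ and $M\in\bN$. There is $g\in\HN(2M,1)$ with
\[
\|F_A-g\|_{L^p([0,R]^d)}\le Cn^{1/p}\big(n^{2-2/p}R^\beta/M\big)^e.
\]
\end{lemma}

\subsection{Approximation of Sobolev and Besov functions}\label{sec:besov}

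Let $\phi$ be a tensor product cardinal B-spline of any sufficiently high order. By \cite[Section 5]{popov}, every $f$ in the unit ball of $\cB^s_{q,\infty}(\Omega)$ has an expansion
\[
f(x)=\sum_{j\ge0}2^{-js}\sum_ac_{j,a}\phi(2^jx-a),\qquad \|(c_{j,a})_a\|_{\ell^q}\le C2^{jd/q},
\]
with at most $C2^{jd}$ indices $a\in\bZ^d$ at level $j$, all satisfying $|a|_\infty\le C2^j$. By (\ref{inverse}), the sum over $j<J$ has $\cB^s_{q,1}$ norm at most $CJ$. The remainder has $L^p$ norm at most $C2^{-J\mu}$. Take $J=\lceil C\log W\rceil$ and recall that $E_L(W)\ge cW^{-2L}$. It follows that the errors $E_L(W)$ for the different choices of $\cX$ agree up to a factor $C\log W$. In the rest of the paper we may therefore take $\cX=\cB^s_{q,\infty}$, the largest of these spaces. If $q>p$, we replace $q$ by $p$ for the upper bounds, which does not change the claimed exponents. So assume that $q\le p$.

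Expand $|c_{j,a}|$ in binary. For $i\in\bZ$ and a choice of sign, let $A$ be the set of $a$ for which $c_{j,a}$ has that sign and its digit of weight $2^i$ is $1$. This writes $f$ as a sum of \emph{blocks} $\pm2^{i-js}F_A(2^j\cdot)$, where we omit the empty ones. For a suitable constant $C_0$,
\[
|A|\le n=n_{j,i}:=C_02^{jd-q\max\{i,0\}}.
\]
Put $t=t_{j,i}:=2^{i-js}(2^{-jd}n)^{1/p}$. The block has $L^p$ norm at most $Ct$, and an error $\epsilon n^{1/p}$ for $F_A$ gives an error $\epsilon t$ for the block. Substituting the definitions yields
\begin{equation}\label{blocks}
t\le C2^{-j\mu}n^{-\delta},\qquad t\le C2^{-c_0|i|}n^{-s/d},\qquad c_0:=\min\{1,q\mu/d\}.
\end{equation}
Since $n\ge1$, it follows that $t\le C2^{-(j\mu+c_0|i|)/2}$. The series of blocks thus converges absolutely in $L^p$. Moreover, $O(\log^2W)$ blocks suffice for an error below any fixed power of $1/W$.

\begin{proof}[Proof of Theorem \ref{thm:three}]
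First let $s/d<L$. Choose $\theta>1/(2L)$ and $\eta>0$ with $\theta(1+\eta)<d/(2s)$. Given $0<\tau<1$, put $\tau_i=\tau2^{-c_0|i|/2}$. Discard the blocks with $t_{j,i}\le\tau_i$. Apply Proposition \ref{prop:main} to the others with $\epsilon=(\tau_i/t_{j,i})^{1+\eta}$.

For fixed $i$, the sequence $t_{j,i}$ is geometric in $j$. The total error of the blocks with index $i$ is therefore at most $C\tau_i$. By (\ref{blocks}), their total width is at most
\[
C\sum_{j:\,t_{j,i}>\tau_i}(2^{c_0|i|}t_{j,i})^{-d/(2s)}(t_{j,i}/\tau_i)^{\theta(1+\eta)}\le C(2^{c_0|i|}\tau_i)^{-d/(2s)}.
\]
Summing over $i$ gives error $C\tau$ and width $C\tau^{-d/(2s)}$. With Lemma \ref{lem:step}, this proves $E_L(W)\le CW^{-2s/d}$.

If $s/d\ge L$, apply this result with smoothness $s'\uparrow Ld$. That is allowed because $\delta<1$, and it gives $e_L\ge2L$. The reverse inequalities are in (\ref{known}).
\end{proof}

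\begin{proposition}\label{prop:upper}
We have $e_2\ge\min\{2s/d,4,\delta+\mu+e_1\}$. If $p\ge2$, then also
\begin{equation}\label{e1lower}
e_1\ge\min\{\mu/\beta,\ \delta p/(2p-2)\}.
\end{equation}
\end{proposition}

\begin{proof}
Fix $0<\alpha<\min\{s/d,2\}$, and fix $e\in[0,\delta]$ with $E_1(M)=O(M^{-e})$. We claim that every block can be approximated by two hidden layers of width $CW\log^4W$, with error at most $C(W^{-2\alpha}+W^{-\mu-\delta-e})$.

If $n>W^2$, the zero function suffices by (\ref{blocks}). Let $n\le W^2$. If $K(A)\le CW$, apply Proposition \ref{prop:main} with $\theta=1/(2\alpha)$ and $\epsilon=(n/W^2)^\alpha$. The width is as claimed, and the error is at most $Cn^{-s/d}\epsilon\le CW^{-2\alpha}$. This covers all blocks with $2^j\le W$.

For $2^j>W$, consider the vectors $(1,k,\dots,k^{d-1})$ with $1\le k\le2d-1$. Any $d$ of them are linearly independent. Call such a vector $v$ crowded at $a$ if $N_v(a)>n/W$. At each point of $A$, either $d$ of the vectors are crowded or $d$ of them are not. Split $A$ into boundedly many sets $A'$, according to the alternative and the $d$ vectors. Let $T$ be the integer matrix with these rows. The change of variables $x'=Tx$ replaces $A'$ by $TA'\subset\bZ^d$ and $\phi$ by $\phi\circ T^{-1}$.

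In the crowded case, $K(TA')\le W$, and the preceding argument applies. In the other case, Proposition \ref{prop:scattered} applies with $R=C2^j$. By (\ref{blocks}), the error is at most
\[
Ct\,2^{j\mu}n^\delta W^{-\mu-\delta-e}\le CW^{-\mu-\delta-e}.
\]
This proves the claim. Summing over $O(\log^2W)$ blocks gives
\[
e_2\ge\min\{2s/d,\ 4,\ \delta+\mu+\min\{e_1,\delta\}\}.
\]
The first assertion follows because $2\delta+\mu\ge2s/d$.

Now let $e$ be the right side of (\ref{e1lower}). It is at most $1/2$ because $q\ge1$. By Lemma \ref{lem:shallow} with $R=2^j$, and by (\ref{blocks}), a shallow network of width $2M$ approximates each block with error at most
\[
C2^{-j(\mu-\beta e)}n^{-\delta+(2-2/p)e}M^{-e}\le CM^{-e}.
\]
Summing over $O(\log^2M)$ blocks proves (\ref{e1lower}).
\end{proof}

\section{Proof of the lower bounds}\label{sec:lower}

We first transfer lower bounds from one hidden layer to two. Recall that $\cX=\cB^s_{q,\infty}$.

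\begin{proposition}\label{prop:transfer}
If $q\le p$, then $E_2(W)\ge c(W\log W)^{-\delta-\mu}E_1(W)$ for $W\ge2$.
\end{proposition}

\begin{proof}
Divide $\Omega$ into $N^d$ equal closed cubes, and select each independently with probability $N^{1-d}$. A hyperplane meets at most $CN^{d-1}$ cubes. The set of cubes it meets is determined by the signs of an affine function at the grid points, so there are at most $CN^{d(d+1)}$ such sets. By Chernoff's bound, for large $N$ there is a selection of between $N/2$ and $2N$ cubes such that every hyperplane meets at most $C\log N$ of them. Take $N=\lceil C_1W\log W\rceil$ with $C_1$ large. Then any $W$ hyperplanes miss at least $N/4$ selected cubes.

Choose $f_0$ in the unit ball of $\cX$ whose distance from $\NN(W,1)$ is at least $E_1(W)/2$. By the extension theorem \cite{sharpley} and a smooth cutoff, it extends to a function of bounded $\cB^s_{q,\infty}(\bR^d)$ norm supported in $[-1,2]^d$. Let $T_Q$ be the homothety that maps $Q$ onto $[-1,2]^d$, and put $f=\sum_Qf_0\circ T_Q$, with the sum over the selected cubes. At almost every point, at most $k+1$ terms contribute to a $k$-th difference $\Delta_y^kf$. Hence
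\[
\|\Delta_y^kf\|_{L^q}^q\le CN^{1-d}(N|y|)^{sq},\qquad\text{and so}\qquad\|f\|_\cX\le CN^{s-(d-1)/q}.
\]

Let $g\in\NN(W,2)$. On a cube that misses the hyperplanes of its first layer, all first-layer neurons are affine. There $g$ coincides with an element of $\NN(W,1)$. Since there are at least $N/4$ such selected cubes,
\[
\|f-g\|_{L^p(\Omega)}\ge cN^{-(d-1)/p}E_1(W).
\]
Divide by $\|f\|_\cX$ and use $s-(d-1)\delta=\delta+\mu$.
\end{proof}

Next we show that a shallow network cannot approximate one narrow bump. We use the classical relation between ridge functions and orthogonal polynomials on a ball \cite{petrushev}, which also underlies the lower bounds for radial functions in \cite{konovalov}. We combine it with an argument for translation invariant spaces in the spirit of \cite{borwein}.

\begin{proposition}\label{prop:onebump}
If $q\le p$ and $\epsilon>0$, then $E_1(W)\ge cW^{-\mu(1/\beta+\epsilon)}$.
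\end{proposition}

\begin{proof}
Write $B_R$ for the Euclidean ball of radius $R$ about the origin. Fix a nonzero radial $u\in C_c^\infty(B_1)$, and put $\chi=\Delta u$ and $\phi_0=\chi*\chi\ne0$. Let $R\ge3$, $g\in\NN(W,1)$ and $G=g*\chi$. Convolution with $\chi$ annihilates affine functions. Thus $G$ is a sum of at most $W$ continuous ridge functions $\rho_l(\omega_l\cdot x)$ with $|\omega_l|=1$, each supported in a slab of thickness $2$. The inequalities of H\"older and Young give
\begin{equation}\label{support}
\|G\|_{L^2(B_R)}\le C\big(\min\{W,R\}R^{d-1}\big)^{1/2-1/\bar p}\|g\|_{L^p(B_{R+1})}.
\end{equation}

Let $P$ be the orthogonal projection of $L^2(B_R)$ onto the polynomials of degree at most $k$. Averaging over the slices $\{\omega\cdot x=t\}\cap B_R$ is also an orthogonal projection. In coordinates $x=t\omega+y$ with $y\perp\omega$, it sends $t^jy^\nu$ to a multiple of $t^j(R^2-t^2)^{|\nu|/2}$, and this multiple is zero if $|\nu|$ is odd. It therefore preserves the range of $P$, and so it commutes with $P$. Consequently,
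\[
PG\in\mathcal S:=\operatorname{span}\{(\omega_l\cdot x)^j:l\le W,\ 0\le j\le k\}.
\]

The space $\mathcal S$ is translation invariant and has dimension at most $W(k+1)$. Let $(q_i)$ be an orthonormal basis of $\mathcal S$ in $L^2(B_{R/3})$. Some $y\in B_{R/3}$ satisfies $\sum_iq_i(y)^2\le\dim\mathcal S/|B_{R/3}|$. For $x\in B_1$, expand $(PG)(\cdot+x-y)$ in this basis and evaluate at $y$. The Cauchy--Schwarz inequality gives
\[
|PG(x)|^2\le CWkR^{-d}\|G\|_{L^2(B_R)}^2.
\]
Fix $\eta>0$ and take $k=\lceil R^{1+2\eta}\rceil$. Jackson's theorem gives $\|\chi-P\chi\|_{L^2(B_R)}\le C_jR^{d/2}(R/k)^j$ for every $j$, which is at most $CR^{-d}$ for large $j$. Since $\langle g,\phi_0\rangle=\langle PG,\chi\rangle+\langle G,\chi-P\chi\rangle_{L^2(B_R)}$, we get
\[
|\langle g,\phi_0\rangle|\le CR^\eta(WR^{1-d})^{1/2}\|G\|_{L^2(B_R)}.
\]
Together with (\ref{support}), this yields
\[
|\langle g,\phi_0\rangle|\le CR^\eta\min\Big\{\big(W^{\bar p-1}R^{1-d}\big)^{1/\bar p},\ \big(WR^{1-2d/\bar p}\big)^{1/2}\Big\}\|g\|_{L^p(B_{R+1})}.
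\]
For $R=W^{1/\beta+\epsilon}$ and small $\eta$, the factor in front of the norm tends to zero as $W\to\infty$. Hence
\[
\|\phi_0\|_{L^2}^2=\langle\phi_0-g,\phi_0\rangle+\langle g,\phi_0\rangle\le C\|\phi_0-g\|_{L^p(B_{R+1})}+o(1),
\]
uniformly in $g$. Finally, rescale $B_{R+1}$ to the ball inscribed in $\Omega$. The rescaled bump has $\cX$ norm at most $CR^{s-d/q}$, and for large $W$ its approximation error is at least $cR^{-d/p}$. Thus $E_1(W)\ge cR^{-\mu}$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:two} and \ref{thm:explicit}]
By (\ref{known}), $e_2\le\min\{2s/d,4\}$. If $q\le p$, Proposition \ref{prop:transfer} gives $e_2\le\delta+\mu+e_1$. If $q>p$, this bound is automatic. Proposition \ref{prop:upper} now completes the proof of Theorem \ref{thm:two}.

Propositions \ref{prop:transfer} and \ref{prop:onebump} give the lower bound in Theorem \ref{thm:explicit}. If $p\ge2$ and $\mu/\beta\le\delta p/(2p-2)$, then $e_1=\mu/\beta$ by (\ref{e1lower}) and Proposition \ref{prop:onebump}, and the formula for $e_2$ follows. In the remaining case, $p=2$ and $\mu/\beta>\delta$, we have $e_1\ge\delta$. Both $\delta+\mu+e_1$ and $\gamma$ are then at least $2\delta+\mu\ge2s/d$, and the formula holds again.
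\end{proof}

\appendix
\section{Proofs of technical results}

\subsection{Proof of Lemma \ref{lem:bump}}\label{app:bump}

The argument extends the approximation of the square function in \cite{yarotsky,lu}. Let $\rho$ be a left-continuous piecewise polynomial of degree at most $k$. Suppose that its pieces have length at most $1/m_1$, and that its derivatives on each piece are bounded by $C$. In the local variable $\tau\in[0,1]$ of a piece, $\rho$ is an affine function plus $C'm_1^{-2}\sum_{i=2}^kc_i\tau^i$, where $|c_i|\le1$. Put $u_{i,\pm}=\sigma(\pm c_i)^{1/i}\tau$. Then
\begin{equation}\label{powers}
\rho=u_0+C'm_1^{-2}\sum_{i=2}^k\big(u_{i,+}^i-u_{i,-}^i\big),
\end{equation}
where $u_0$ and $u_{i,\pm}$ are piecewise affine on the same pieces, and $0\le u_{i,\pm}\le1$.

It follows by induction on $\ell$ that each power $t^i$ with $i\le k$ is approximated on $[0,1]$ within $C(m_1\cdots m_\ell)^{-2}$ by a network with layer widths $Cm_1,\dots,Cm_\ell$. For $\ell=0$, use the zero function. For the induction step, apply (\ref{powers}) to $t^i$, compute the functions $u_0$ and $u_{i,\pm}$ in the first layer, and approximate their powers in the other layers.

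Now expand $\psi$ in a Fourier series of period $2\pi$:
\[
\psi(y)=a_0+\sum_{v\ne0}a_v\cos(v\cdot y+\vartheta_v),\qquad|a_v|\le C|v|^{-k-d}.
\]
The terms with $|v|_\infty>D$ contribute at most $CD^{-k}$. For $v\in V_D$ we have $|v\cdot y|\le dD$. Cut $[-dD,dD]$ into $CD^2m_1$ pieces of length at most $1/(Dm_1)$. On each piece, replace the cosine by its Taylor polynomial of degree $k$, with error at most $CD^{-k}$. Apply (\ref{powers}) and the approximation of powers. Summing over the at most $CD^d$ vectors in $V_D$, and using $\sum|a_v|\le C$, proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:select} for two hidden layers}\label{app:select}

By enlarging $n$, we may assume that it exceeds a large constant. Put $\ell=\log n$, and let $d\omega$ be the uniform probability measure on the unit sphere. We approximate signed sums of bumps by sampling slabs. The random signs play the same role as in CountSketch \cite{charikar}.

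\textbf{Step 1: a kernel.} Let $\psi_1(t)=\sigma(1-|t|)$. This function is not a polynomial on $[-1,1]$. Hence there is a step function $\psi_2$, supported in $[-1,1]$, with $\int\psi_1\psi_2=1$ and with vanishing moments of orders $0,\dots,d$. The function $\rho=\psi_1*\psi_2$ is Lipschitz, has the same vanishing moments, and satisfies $\rho(0)=1$. Put $\cK(z)=\int\rho(\omega\cdot z)\,d\omega$. For $|z|\ge4$, Taylor's formula gives
\[
\cK(z)=c_d|z|^{-1}\int\rho(t)\big(1-t^2/|z|^2\big)^{(d-3)/2}dt=O(|z|^{-d-2}).
\]
Replace $\psi_1(t)$ and $\psi_2(t)$ by $\psi_1(Tt)$ and $T\psi_2(Tt)$, which replaces $\cK(z)$ by $\cK(Tz)$. Choosing $T$ large and then $h_0$ small, both depending only on $d$, we obtain
\begin{equation}\label{kernel}
|\cK(z)-1|+\sum_{a\in\bZ^d\setminus\{0\}}|\cK(z-a)|\le\frac1{10},\qquad|z|_\infty\le h_0.
\end{equation}

\textbf{Step 2: light points.} Call $a\in A$ light if the set $\{\omega:N_\omega(a)\le\sqrt n\}$ has measure at least $\ell^{-2}$. Choose $\lceil2\ell^3\rceil$ independent random directions. With probability at least $1-1/n$, every light point satisfies $N_\omega(a)\le\sqrt n$ for one of them. Assign each light point to such a direction. Lemmas \ref{lem:group}(3) and \ref{lem:gate} then restrict $\Phi=\sigma(\Phi)-\sigma(-\Phi)$ to the light cubes, using $C\ell^3\sqrt n$ neurons per layer.

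\textbf{Step 3: grouping the other points.} Let $A^*$ be the set of remaining points. Give each of them, independently, a uniform label in $\{1,\dots,J\}$, where $J=\lceil\ell\sqrt n\rceil$, and an independent uniform sign. Let $\xi_{j,a}$ be this sign if $a\in A^*$ has label $j$, and let $\xi_{j,a}=0$ for all other $a\in\bZ^d$. Define
\[
\Gamma_j(\omega,t)=\sum_a\xi_{j,a}\psi_2(t-\omega\cdot a),\qquad N(\omega,t)=|\{a\in A:|t-\omega\cdot a|\le2\}|,
\]
and let $Z=\{(\omega,t):N(\omega,t)\le\sqrt n\}$. Then
\begin{equation}\label{ridge}
\sum_a\xi_{j,a}\cK(z-a)=\iint\psi_1(\omega\cdot z-t)\Gamma_j(\omega,t)\,dt\,d\omega.
\end{equation}

For fixed $(\omega,t)$, the sum $\Gamma_j$ has independent, centered, bounded terms and variance at most $CN/\sqrt n$. The values of $N$ and of all the $\psi_2(t-\omega\cdot a)$ are determined by the position of $(\omega,t)$ relative to $Cn$ hyperplanes in $\bR^{d+1}$. There are thus only $Cn^{d+1}$ cases. By Bernstein's inequality and a union bound, with probability at least $3/4$,
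\begin{equation}\label{signs}
|\Gamma_j|\le C\ell\,(N/\sqrt n)^{1/2}\quad\text{outside }Z,\text{ for all }j.
\end{equation}

Let $\Pi$ be the product of the coordinate projections of $A$, so that $|\Pi|\le n^d$. For $a_0\in\Pi$ and $a\in A^*$, let $w(a_0,a)$ be the measure of
\[
\{(\omega,t)\in Z:|t-\omega\cdot a_0|\le2,\ |t-\omega\cdot a|\le1\}.
\]
On this set, $N_\omega(a)\le N(\omega,t)\le\sqrt n$. Since $a$ is not light, $w(a_0,a)\le2\ell^{-2}$. The definition of $Z$ also gives $\sum_aw(a_0,a)\le4\sqrt n$. Therefore $\sum_a|\xi_{j,a}|w(a_0,a)$ has mean at most $4/\ell$. By Chernoff's bound, it exceeds $C_1/\ell$ with probability at most $2^{-C_1\ell/2}$ when $C_1\ge24$. For large $C_1$, we can thus fix labels and signs such that this happens for no $j$ and $a_0$, and such that (\ref{signs}) holds.

For $z\in Q_{a_0}$, the contribution of $Z$ to (\ref{ridge}) is then at most $C/\ell\le1/10$ in absolute value. Let $I_j(z)$ be the integral over the complement of $Z$. By (\ref{kernel}),
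\[
|I_j(z)-\xi_{j,a_0}|\le1/5,\qquad z\in Q_{a_0},\ a_0\in\Pi.
\]

\textbf{Step 4: a common first layer.} Sample $M=\lceil\ell^4\sqrt n\rceil$ independent pairs $(\omega,t)$ from the probability density $N/(4|A|)$. Let $S_j(z)$ be the sample mean of
\[
X_j(z)=4|A|\,\one_{Z^c}\,\psi_1(\omega\cdot z-t)\,\Gamma_j/N.
\]
All the $S_j$ are layer-1 functions of the same $3M$ neurons, and $\bE X_j=I_j$. By (\ref{signs}),
\[
|X_j(z)|\le C\ell\sqrt n,\qquad \bE X_j(z)^2=4|A|\iint_{Z^c}\psi_1(\omega\cdot z-t)^2\,\frac{\Gamma_j^2}{N}\,dt\,d\omega\le C\ell^2\sqrt n.
\]
Bernstein's inequality shows that $|S_j(z)-I_j(z)|>1/10$ has probability at most $2e^{-c\ell^2}$. Both functions are $C\ell\sqrt n$-Lipschitz, and $U(\Pi)$ has a $1/n$-net with at most $Cn^{2d}$ points. Hence some sample satisfies
\[
|S_j(z)-\xi_{j,a_0}|\le2/5\qquad\text{for all }j,\ a_0\in\Pi,\ z\in Q_{a_0}.
\]

\textbf{Step 5: the second layer.} Let $\zeta_0(z)$ be the number of indices $i$ with $b_i(z)=1/2$ in (\ref{rounding}). This is a nonnegative layer-1 gate for $U(\Pi)$. For large $M_1$, put $u_{j,\pm}=\pm S_j-1/2-M_1\zeta_0$. This function is at least $1/10$ on the cubes with label $j$ and sign $\pm$, and at most $-1/10$ elsewhere. For large $M_2$, it follows that
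\[
\Phi\one_{U(A^*)}=\sum_{j,\pm}\big(\sigma(\Phi+M_2u_{j,\pm})-\sigma(M_2u_{j,\pm})\big).
\]
This uses $4J$ neurons and completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:shallow}}\label{app:shallow}

We use the sampling method of Maurey and Barron \cite{barron}. We may assume that $n=|A|$. If $n^{2-2/p}R^\beta\ge M$, take $g=0$. Otherwise $M\ge R^\beta$, and it suffices to treat $e=1/2$.

Fourier inversion in polar coordinates gives
\[
\phi(x)=\int\rho_\omega(\omega\cdot x)\,d\omega,\qquad\rho_\omega(t)=c_d\operatorname{Re}\int_0^\infty u^{d-1}\widehat\phi(u\omega)e^{iut}\,du.
\]
Since $d\ge2$, two integrations by parts show that $|\rho_\omega(t)|+|\rho_\omega'(t)|\le C(1+|t|)^{-2}$. We also have
\[
\rho_\omega=\sum_{j\in\bZ}\Big(\rho_\omega(j)\one_{(j,j+1]}+\int_j^{j+1}\rho_\omega'(t)\one_{(t,j+1]}\,dt\Big).
\]
Hence $\phi=\int\one_\Sigma\,d\nu(\Sigma)$ for a finite signed measure $\nu$ on slabs, and
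\[
\int\one_\Sigma(x)\,d|\nu|(\Sigma)\le C\int(1+|\omega\cdot x|)^{-2}d\omega\le C(1+|x|)^{-1}.
\]

Choose $a$ uniformly from $A$, and choose $\Sigma$ independently with law $|\nu|/\|\nu\|$. With the sign given by $\nu$, the random function $X=\pm n\|\nu\|\one_{a+\Sigma}$ lies in $\HN(2,1)$ and has mean $F_A$. The probability that $X(x)\ne0$ is at most $C\vartheta(x)$, where $\vartheta(x):=n^{-1}\sum_{a\in A}(1+|x-a|)^{-1}$. On $[0,R]^d$,
\[
\|\vartheta\|_{L^1}\le CR^{d-1},\qquad\|\vartheta\|_{L^{p/2}}\le CR^\beta.
\]
The second bound holds because $\beta\ge2d/p-1$ and $\beta>0$. Let $g$ be the mean of $M$ independent copies of $X$. Rosenthal's inequality \cite{rosenthal} gives, at each point,
\[
\bE|g-F_A|^p\le C\big(M^{1-p}\bE|X|^p+M^{-p/2}(\bE X^2)^{p/2}\big).
\]
Integrating over $[0,R]^d$, we find a realization with
\[
\|g-F_A\|_{L^p([0,R]^d)}\le Cn\Big(\big(R^{(d-1)/(p-1)}/M\big)^{1-1/p}+(R^\beta/M)^{1/2}\Big)\le Cn(R^\beta/M)^{1/2}.
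\]
This is the required bound. \qed

\end{document}
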